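\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{fact}{Fact}

\newcommand{\x}{\mathbf{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Rad}{\mathsf{Rad}}
\newcommand{\one}{\mathbf{1}}

\title{The Exact Regret Exponent of Surrogate Relaxations\\ in Hybrid Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wu, Sima and Szpankowski (2024) learn with adversarial labels and an \emph{unknown} i.i.d.\ feature source by running random playout in epochs, with hallucinated samples taken from earlier epochs. For classes of Rademacher complexity $O(T^q)$ they prove regret $\tilde O(T^{\frac{2-q}{3-2q}})$. We show that the exact worst-case rate of this method is $\tilde\Theta(T^{\frac1{2-q}})$. The lower bound holds on a single class for \emph{every} epoch schedule, \emph{every} estimator of the feature distribution, and \emph{every} perturbation or regularizer that reads polynomially many points chosen from knowledge of the earlier epochs' features. The upper bound is attained by the original predictor with longer epochs. For fat-shattering dimension $\alpha^{-p}$, that predictor has exact exponent $\max\{\frac23,\frac p{p+1}\}$, which improves the published oracle-efficient bounds for all $p>\frac12$. When the distribution is constant on each of $K$ intervals, the exact rate of the method is $\tilde\Theta(K^{\frac{1-q}{2-q}}T^{\frac1{2-q}})$. Finally, we give a class of VC dimension one on which the predictor has regret $\Omega(T^{\frac{11}{21}})$ for every schedule. With doubling epochs, which are optimal against oblivious labels, its regret on this class is $T^{1-o(1)}$.
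\end{abstract}

\section{Introduction}

In \emph{hybrid} online learning \citep{lm12}, the features are independent draws from a distribution $\mu$ and the labels are chosen by an adversary. If $\mu$ can be sampled, then \emph{random playout} \citep{cs11,rss12} achieves regret of the order of the Rademacher complexity with an Empirical Risk Minimization (ERM) oracle. It replaces the future by hallucinated samples from $\mu$ carrying random signs. \citet{wss24} removed the need to sample $\mu$. Their \emph{surrogate relaxation} restarts in epochs and hallucinates from an estimate $\hat\mu$ built on earlier epochs. For Rademacher complexity $O(T^q)$, they obtain regret $O(T^q)$ against oblivious labels under absolute loss, but only $\tilde O(T^{\frac{2-q}{3-2q}})$ against adaptive labels. They trace the loss to the adversary's knowledge of $\hat\mu$. They avoid it for several special classes, and they suggest other estimators $\hat\mu$ as a route to better bounds for structured distributions.

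Later work has used other algorithms. \citet{okk26} obtain statistical rates when the adversary is confined to a class of labeling functions. \citet{bh26} show that Gaussian follow-the-perturbed-leader (FTPL) has regret $\tilde O(\sqrt T)$ on binary VC classes. \citet{vbrs26} analyze Gaussian FTPL for smoothed features. They obtain $\tilde O(\sqrt T)$ for parametric classes and $\tilde O(T^{\frac{2p+1}{2p+2}})$ for fat-shattering dimension $\alpha^{-p}$. For $p>1$, the surrogate relaxation therefore still has the best published oracle-efficient guarantee that we know of.

This paper determines how far that method can go. We show that an adversary really can exploit its knowledge of $\hat\mu$, that no choice of estimator prevents this, and we compute the resulting regret up to logarithmic factors.

\paragraph{Problem formulation.} Fix a class $\cH\subset[0,1]^{\cX}$ and a loss $\ell:[0,1]^2\to\mathbb R^+$ that is convex in its first argument and $L$-Lipschitz in each argument. In round $t$, a feature $\x_t\sim\mu$ is drawn independently of the past. The adversary picks $y_t\in[0,1]$ as a possibly randomized function of $\x^t=(\x_1,\dots,\x_t)$, $y^{t-1}$ and $\hat y^{t-1}$. A predictor $\Phi$, which does not know $\mu$, picks $\hat y_t\in[0,1]$ from $\x^t$, $y^{t-1}$ and private randomness. Its regret is
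\begin{equation}\label{eq:regret}
\tilde r_T(\cH,\Phi)=\sup\ \E\left[\sum_{t=1}^T\ell(\hat y_t,y_t)-\inf_{h\in\cH}\sum_{t=1}^T\ell(h(\x_t),y_t)\right],
\end{equation}
where the supremum is over $\mu$ and the adversary. All our lower bounds use the absolute loss $|\hat y-y|$, labels in $\{0,1\}$, and adversaries that ignore the predictions.

\subsection{Results and Techniques}

We call a predictor a \emph{frozen playout} if it restarts in epochs and applies the minimax rule of the relaxation framework, with a perturbation that depends on the data only through the features of earlier epochs (Definition~\ref{def:frozen}). The perturbation may be any function of the values of $h$ at polynomially many points.

\begin{theorem}[Informal]\label{thm:informal}
Let $q\in[\frac12,1)$. Over classes with Rademacher complexity $O(T^q)$, the best worst-case regret of a frozen playout is $\tilde\Theta(T^{\frac1{2-q}})$, and the predictor of \citet{wss24} attains it. Over classes with fat-shattering dimension $O(\alpha^{-p})$, $p>0$, the worst-case regret of that predictor under its best schedule is $\tilde\Theta(T^{\max\{\frac23,\frac p{p+1}\}})$.
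\end{theorem}

Thus the exponent $\frac34$ of \citet{wss24} becomes $\frac23$, the exponent $\frac{p+1}{p+2}$ becomes $\frac p{p+1}$, and the method can go no further. Since $\frac1{2-q}>q$, it stays polynomially above the rate that it achieves with a known distribution or with oblivious labels. We know of no earlier lower bound for this method. The closest in kind are the algorithm-specific bounds of \citet{hhsy22}, which concern smoothed features with a known base measure.

The lower bound uses the labels as a \emph{communication channel} from the adversary to the ERM oracle. The hypotheses carry a faint error-correcting code. Each codeword names a few bins of the feature space, and may be combined with a single spike in one of those bins. At the start of an epoch, the adversary begins to transmit the names of bins that have positive mass but have not yet been seen. If the oracle's leader decodes the message, then every new point of those bins produces an exact tie, which the frozen perturbation cannot break. The minimax rule hedges and pays $\frac12$. If the leader fails to decode, then it also fails to learn a \emph{fixed} random codeword, because the two situations have the same law. Indexing hypotheses by a code, so that one of them is bad precisely off the sample, is reminiscent of the lower bound for ERM of \citet{fel16}. Here the sample must also be described online through the labels, against an arbitrary regularizer.

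The upper bound says that this is all the adversary can do. With $N$ earlier samples and an epoch of length $M$, \citet{wss24} pay $\tilde O(\sqrt{M/N})$ per round for replacing $\mu$ by $\hat\mu$. We keep their decoupling argument and their cover of the label sequences. We apply them to a \emph{nonnegative} quantity, and observe that the usual factor $2$ in the playout leaves room for a multiplicative comparison. The cost drops to $\tilde O(M/N)$. The comparison itself is a standard offset inequality \citep[cf.][]{lrs15}. \citet{bh26} use a different multiplicative comparison, for disagreement regions of binary classes.

\paragraph{Classes of dimension one.} For the original predictor, the obstruction already appears on trees of depth two (Theorem~\ref{thm:tree}). A class of pseudo-dimension one forces regret $\tilde\Omega(T^{2/3})$. A binary class of VC dimension one forces $\Omega(T^{11/21})$, and $T^{1-o(1)}$ under geometric epochs. So the $O(\sqrt T)$ bound of \citet[Section 3.3]{wss24}, proved for classes whose closures under unions and intersections have finite VC dimension, does not extend to all VC classes. This also separates their predictor from Gaussian FTPL.

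\paragraph{Shifting distributions.} When the feature distribution is constant on each of $K$ intervals, the exact rate is $\tilde\Theta(K^{\frac{1-q}{2-q}}T^{\frac1{2-q}})$ (Theorem~\ref{thm:shift}). For $q=\frac12$ this is $K^{1/3}T^{2/3}$, in place of the bound $K^{1/5}T^{4/5}$ of \citet{wss24}.

\paragraph{Scope.} Our lower bounds concern a method, and do not apply to all oracle-efficient predictors. In particular they do not cover Gaussian FTPL, which perturbs every feature as soon as it arrives. For \emph{binary} VC classes we place the exponent of the original predictor in $[\frac{11}{21},\frac23]$, and we do not determine it.

\section{Notation and Preliminaries}\label{sec:prelim}

We write $\Rad_m(\cH)=\sup_{\x^m}\E_\epsilon\sup_{h\in\cH}\sum_{i=1}^m\epsilon_ih(\x_i)$, where the $\epsilon_i$ are independent uniform signs. The indicator of a point $z$ is $\one_z$. The letters $c,C$ denote positive absolute constants. Suprema over $\cH$ are assumed to be measurable.

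\paragraph{Frozen playouts.} A \emph{schedule} is a deterministic partition of the rounds into consecutive \emph{epochs}. It may depend on $T$ and $\cH$, and its last epoch may be cut short by the horizon. When discussing a round $t$, we write $N$ for the number of rounds before its epoch and $M$ for the length of the epoch.

\begin{definition}\label{def:frozen}
A \emph{frozen playout with budget $Q$} fixes a schedule. For each round $t$ it chooses, as a function of $\x^N$ and private randomness, a set $W_t\subset\cX$ with $|W_t|\le Q$ and a bounded map $Z_t:\cH\to\mathbb R$ that depends on $h$ only through its restriction to $W_t$. It forms the \emph{score}
\[
F_t(h)=Z_t(h)-\sum_{s=N+1}^{t-1}\ell(h(\x_s),y_s)
\]
and predicts
\begin{equation}\label{eq:rule}
\hat y_t\in\mathop{\mathrm{arg\,min}}_{\hat y\in[0,1]}\ \sup_{y\in[0,1]}\ \sup_{h\in\cH}\big\{\ell(\hat y,y)-\ell(h(\x_t),y)+F_t(h)\big\}.
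\end{equation}
\end{definition}

The points of $W_t$ need not have been observed, and $Z_t$ need not be linear or centered. The definition thus covers hallucinated samples from any estimator $\hat\mu$, with weights of any law and scale, together with any regularizer evaluated on those samples.

\paragraph{The empirical playout.} The predictor $\Psi$ of \citet{wss24} is the case
\begin{equation}\label{eq:emp}
Z_t(h)=2L\sum_{i=1}^{m}\epsilon_ih(\tilde\x_i),\qquad m=N+M-t,
\end{equation}
where $\tilde\x_1,\dots,\tilde\x_m$ are the entries of $\x^N$ at $m$ distinct uniformly random positions. Positions and signs are drawn afresh in each round. This requires $M\le N+1$ in every epoch, and we call such schedules \emph{feasible}. If the features are i.i.d., then unconditionally $\tilde\x_1,\dots,\tilde\x_m$ are i.i.d.\ from $\mu$.

\paragraph{The minimax rule under absolute loss.} In all our examples, the hypotheses take at most two values at each point. The rule \eqref{eq:rule} then has a closed form.

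\begin{fact}\label{fact:rule}
Let $\ell$ be the absolute loss, and suppose that $h(\x_t)\in\{0,\nu\}$ for all $h\in\cH$, where $\nu\in(0,1]$. Let $V_0$ and $V_+$ be the suprema of $F_t$ over the hypotheses with $h(\x_t)=0$ and $h(\x_t)=\nu$ respectively. Then $\hat y_t$ is the point of $[0,\nu]$ nearest to $(\nu+V_+-V_0)/2$. In particular, $|\hat y_t-h(\x_t)|\le\nu/2$ for every maximizer $h$ of $F_t$.
\end{fact}
\begin{proof}
We have $\sup_y(|\hat y-y|-|h(\x_t)-y|)=|\hat y-h(\x_t)|$. So \eqref{eq:rule} minimizes $\max\{V_0+\hat y,\ V_++|\nu-\hat y|\}$, and the stated point is the unique minimizer.
\end{proof}

\section{Tight Regret Bounds for Frozen Playouts}\label{sec:main}

The following two theorems match up to logarithmic factors. Indeed, $q=1-\frac1p$ gives $\frac1{2-q}=\frac p{p+1}$.

\begin{theorem}\label{thm:lower}
For every $p\ge1$ there is a class $\cH_p$ with $\alpha$-fat-shattering dimension at most $2\alpha^{-p}$ for all $\alpha$, and $\Rad_m(\cH_p)\le2m^{\max\{\frac12,1-\frac1p\}}$ for all $m$, with the following property. Under absolute loss, every frozen playout $\Phi$ with budget $Q\ge1$ satisfies
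\[
\tilde r_T(\cH_p,\Phi)\ge c\,\frac{T^{\frac p{p+1}}}{\ln^{\frac1{p+1}}(8TQ)}\qquad\text{whenever }T\ge\ln(8TQ).
\]
\end{theorem}

\begin{theorem}\label{thm:upper}
Suppose that $\Rad_m(\cH)\le Am^q$ for all $m\le T$, where $A\ge1$ and $q\in[\frac12,1)$. Let $\beta=\frac1{2-q}$. There is a feasible schedule for which
\[
\tilde r_T(\cH,\Psi)\le C\,L\,(AT)^{\beta}\ln^{1-\beta}(eT).
\]
In particular, the regret is $O(L(d\log T)^{\frac13}T^{\frac23})$ for VC dimension $d\ge1$, and $\tilde O(LT^{\max\{\frac23,\frac p{p+1}\}})$ for fat-shattering dimension $O(\alpha^{-p})$.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:lower}: Labels as a Channel}\label{sec:lower}

\paragraph{The class.} For integers $n\ge1$ and $b\ge3$, put
\[
D=\lceil16n\ln b\rceil,\qquad a=\tfrac1{16}D^{-1/p}.
\]
By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{0,1\}^D$. A greedy packing that starts from the zero word therefore has at least $e^{D/8}\ge b^n+1$ words. So we can assign to each \emph{message} $\theta\in[b]^n$ a word $\chi(\theta)\in\{0,1\}^D$ that differs from the zero word, and from every other $\chi(\theta')$, in at least $D/4$ places.

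The \emph{component} $\cX_{n,b}$ consists of $D$ \emph{channel points} $1,\dots,D$ and $b$ \emph{bins} $\{v\}\times[0,1]$, $v\in[b]$. The domain $\cX$ is the disjoint union of all components. The hypotheses of the component $\cX_{n,b}$ are
\[
h_\theta=a\sum_{i=1}^D\chi(\theta)_i\,\one_i\qquad\text{and}\qquad h_{\theta,z}=h_\theta+\one_z,
\]
where $\theta\in[b]^n$ and the \emph{spike} $z$ is any point of the bins $\theta_1,\dots,\theta_n$. They vanish on all other components. Let $\cH_p$ contain the hypotheses of all components.

Every $h\in\cH_p$ has $\sum_{\x}h(\x)^p\le Da^p+1\le2$. If $k$ points are $\alpha$-shattered, some $h$ is at least $\alpha$ on all of them, so $k\le2\alpha^{-p}$. Next let $p\ge2$ and $q=1-1/p$. Given $\x^m$, put $\xi_\x=\sum_{i:\x_i=\x}\epsilon_i$. These are integers, so $|\xi_\x|^{1/q}\le\xi_\x^2$. The inequalities of H\"older and Jensen give
\[
\E\sup_{h}\sum_{\x}\xi_\x h(\x)\le2^{1/p}\Big(\sum_\x\E\,\xi_\x^2\Big)^q\le2m^q .
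\]
For $p<2$ we have $\sum_\x h(\x)^2\le2$, and the same computation applies with $q=\frac12$.

\paragraph{The features.} We introduce an integer parameter $\tau$ with $\ln(8TQ)\le\tau\le T$. Cut $[T]$ into intervals called \emph{segments}. Each segment must be a union of epochs, and fewer than $\tau$ rounds of a segment may precede any one of its epochs. For Theorem~\ref{thm:lower} we take $\tau=T$ and a single segment. The general case is used in Section~\ref{sec:shift}.

We work in the component with
\[
b=8TQ,\qquad n=\Big\lceil\tau^{\frac p{p+1}}(\ln b)^{-\frac1{p+1}}\Big\rceil .
\]
The number inside the ceiling lies in $[1,\tau]$. Hence $n\le\tau$ and $D\le17n\ln b\le34(\tau\ln b)^{\frac p{p+1}}$. Also $nD^{1/p}\ge n^{\frac{p+1}p}(\ln b)^{1/p}\ge\tau$. It follows that
\begin{equation}\label{eq:params}
\frac n\tau\ge16a\qquad\text{and}\qquad a\ge\frac1{544}(\tau\ln b)^{-\frac1{p+1}}.
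\end{equation}

Independently for each segment, draw $v_1,\dots,v_{2\tau}$ i.i.d.\ uniformly from $[b]$. In each round $t$, draw an independent \emph{tag} $\omega_t$. With probability $\frac12$ the tag is a uniform channel point, and $\x_t$ is that point. Otherwise the tag is a uniform index $k\in[2\tau]$, and $\x_t=(v_k,U_t)$, where $U_t$ is independent and uniform on $[0,1]$. Given the $v_k$, the features are independent, and identically distributed within each segment.

\paragraph{Two adversaries.} Draw $\theta^*$ uniformly from $[b]^n$, independently of everything else. Both adversaries choose a message $\theta$ at the start of each epoch. During the epoch, they label channel point $i$ by $\chi(\theta)_i$ and every bin point by $0$.
\begin{itemize}
\item Adversary I takes the $n$ smallest indices $k_1,\dots,k_n\in[2\tau]$ that have not yet occurred as tags in the current segment, and sets $\theta=(v_{k_1},\dots,v_{k_n})$. Such indices exist because fewer than $\tau$ have occurred.
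\item Adversary II sets $\theta=\theta^*$ in every epoch.
\end{itemize}
For fixed $v_k$ and $\theta^*$, both are allowed in \eqref{eq:regret}, since an adversary can sample $\omega_t$ from its conditional law given $\x_t$. Let $e_t^{\rm I}$ and $e_t^{\rm II}$ be the values of
\[
\E\big[\,|\hat y_t-y_t|-|h_{\theta^*}(\x_t)-y_t|\,\big]
\]
in the two games, where the expectation includes the $v_k$ and $\theta^*$.

\begin{lemma}[Decode or Pay]\label{lem:dichotomy}
For every frozen playout with budget $Q$ and every round $t$, we have $e_t^{\rm I}+32\,e_t^{\rm II}\ge a$.
\end{lemma}
\begin{proof}
\emph{Step 1: the leader has the same law in both games.} Let $\Gamma$ consist of the predictor's private randomness, the features $\x^N$ and the tags $\omega^{t-1}$. Its law is the same in both games, and it determines $W_t$ and $Z_t$. In both games, the current message $\theta$ is uniform on $[b]^n$ and independent of $\Gamma$. This is clear in game II. In game I, the tags determine $k_1,\dots,k_n$, and given the tags, $\x^N$ does not involve $v_{k_1},\dots,v_{k_n}$.

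Let $F^\circ$ be the score $F_t$ with the losses of the bin rounds left out. It is the same function of $(\Gamma,\theta)$ in both games, and
\begin{equation}\label{eq:reduced}
F_t(h)=F^\circ(h)-\sum_{N<s<t:\ \x_s\text{ in a bin}}h(\x_s).
\end{equation}
The map $F^\circ$ reads $h$ at finitely many points, each with at most two possible values, so it has a maximizer. Deleting a spike that lies outside $W_t$ does not change $F^\circ$. Hence we can select, by a fixed rule, a maximizer $h^\circ$ of $F^\circ$ that has no spike outside $W_t$.

The variables $U_s$ with $s>N$ are independent of $W_t$. So, almost surely, the bin points among $\x_{N+1},\dots,\x_t$ are distinct and lie outside $W_t$. By \eqref{eq:reduced}, $h^\circ$ then also maximizes $F_t$. Let $\mathcal E$ be the event that $h^\circ$ is $h_\theta$ or some $h_{\theta,z}$. It is determined by $(\Gamma,\theta)$, so $\pi=\Pr[\mathcal E]$ is the same in both games.

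\emph{Step 2: game II.} At a bin point the comparator has loss $0$, so the excess loss is nonnegative. At a channel point, $\hat y_t\in[0,a]$ by Fact~\ref{fact:rule}. For either label, the excess loss therefore equals $|\hat y_t-h_\theta(\x_t)|$. By Fact~\ref{fact:rule} again, this is at least $a/2$ if $h^\circ(\x_t)\ne h_\theta(\x_t)$. Outside $\mathcal E$, the leader $h^\circ$ carries another message or belongs to another component. In both cases it differs from $h_\theta$ on at least $D/4$ channel points, and $\x_t$ is one of them with probability at least $\frac18$. Thus
\[
e_t^{\rm II}\ge\frac a{16}(1-\pi).
\]

\emph{Step 3: game I.} Channel points occur with probability $\frac12$. There $\hat y_t$ and $h_{\theta^*}(\x_t)$ both lie in $[0,a]$, so the excess loss is at least $-a$. At a bin point the excess loss is $\hat y_t\ge0$.

The set $W_t$ meets at most $Q$ bins and is independent of $\theta$. So it meets one of the bins $\theta_1,\dots,\theta_n$ with probability at most $nQ/b\le\frac18$. With probability at least $\pi-\frac18$, therefore, $\mathcal E$ holds and $W_t$ misses these bins, and in that case $h^\circ=h_\theta$. Independently, $\omega_t\in\{k_1,\dots,k_n\}$ with probability $n/(4\tau)\ge4a$. When all of this happens, $h_{\theta,\x_t}$ belongs to $\cH_p$ and has the same score as the maximizer $h_\theta$. So $V_+=V_0$, and $\hat y_t=\frac12$. Thus
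\[
e_t^{\rm I}\ge2a\Big(\pi-\frac18\Big)-\frac a2 .
\]
Adding $32$ times the bound of Step 2 gives $e_t^{\rm I}+32e_t^{\rm II}\ge\frac54a$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $\tau=T$. Each of $\sum_te_t^{\rm I}$ and $\sum_te_t^{\rm II}$ is at most an average of expected regrets in i.i.d.\ games, and so is at most $\tilde r_T(\cH_p,\Phi)$. Lemma~\ref{lem:dichotomy} gives $33\,\tilde r_T(\cH_p,\Phi)\ge aT$. Now apply \eqref{eq:params}.
\end{proof}

A predictor with long epochs cannot escape the bound by remembering old labels.

\begin{corollary}\label{cor:memory}
In the setting of Theorem~\ref{thm:lower}, allow $W_t$ and $Z_t$ to depend on $y^N$ as well. If some epoch contains $M$ of the first $T$ rounds, then $\tilde r_T(\cH_p,\Phi)\ge cM\big(T\ln(8TQ)\big)^{-\frac1{p+1}}$.
\end{corollary}
\begin{proof}
Run the two adversaries in that epoch only, and label all other rounds by independent fair coins. In those rounds every prediction has expected loss $\frac12$, so the expected excess loss is $0$. The labels $y^N$ are independent of everything else and can be counted as private randomness. So Lemma~\ref{lem:dichotomy} applies to each of the $M$ rounds.
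\end{proof}

\subsection{A Sharper Analysis with Side-Information}\label{sec:side}

We now analyze $\Psi$ on one epoch, consisting of the rounds $N+1,\dots,N+M$, with $M\le N/2$. The \emph{epoch regret} is the expectation in \eqref{eq:regret} with both sums restricted to these rounds. The features are independent. For use in Section~\ref{sec:shift}, we do not assume that they are identically distributed unless we say so.

For bounded $F:\cH\to\mathbb R$ and $\lambda\ge0$, define the \emph{hedging cost}
\[
u_\lambda(\x;F)=\E_\epsilon\sup_{h\in\cH}\{F(h)+\lambda\epsilon h(\x)\}-\sup_{h\in\cH}F(h).
\]
It is convex in $\lambda$ and vanishes at $\lambda=0$. From this and $h(\x)\in[0,1]$ we get
\begin{equation}\label{eq:u}
0\le u_L\le L/2,\qquad u_{2L}\ge2u_L,\qquad|u_L(\x;F)-u_L(\x;F')|\le2\|F-F'\|_\infty .
\end{equation}
In round $t$, extend the draw in \eqref{eq:emp} by one more unused position and one more sign, giving $(\tilde\x_{m+1},\epsilon_{m+1})$. The expected hedging costs at a new point and at an old point are
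\[
\phi_t=\E\,u_L(\x_t;F_t),\qquad\psi_t=\E\,u_L(\tilde\x_{m+1};F_t).
\]

\begin{lemma}[Offset Decomposition]\label{lem:decomp}
The epoch regret of $\Psi$ is at most $2L\,\Rad_M(\cH)+\sum_{t=N+1}^{N+M}(\phi_t-2\psi_t)$.
\end{lemma}
\begin{proof}
Let $P_\pm=\sup_h\{F_t(h)\pm Lh(\x_t)\}$ and $\bar y_t=(P_+-P_-)/(2L)\in[0,1]$. By the Lipschitz property, the objective of \eqref{eq:rule} at $\bar y_t$ is at most
\[
\sup_h\{F_t(h)+L|\bar y_t-h(\x_t)|\}=\max\{P_-+L\bar y_t,\ P_+-L\bar y_t\}=\tfrac12(P_++P_-).
\]
The minimizer $\hat y_t$ does at least as well, so
\begin{equation}\label{eq:step}
\ell(\hat y_t,y_t)+\sup_h\{F_t(h)-\ell(h(\x_t),y_t)\}\le\sup_hF_t(h)+u_L(\x_t;F_t).
\end{equation}
For $N\le t\le N+M$, let
\[
R_t=\E\sup_h\Big\{2L\sum_{i=1}^{N+M-t}\epsilon_ih(\tilde\x_i)-\sum_{s=N+1}^t\ell(h(\x_s),y_s)\Big\},
\]
with positions and signs independent of $(\x^t,y^t)$. The draw made in round $t$ has this independence. Taking expectations in \eqref{eq:step} thus gives $\E\,\ell(\hat y_t,y_t)+R_t\le\E\sup F_t+\phi_t$. Using the extended draw and \eqref{eq:u},
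\[
R_{t-1}=\E\sup F_t+\E\,u_{2L}(\tilde\x_{m+1};F_t)\ge\E\sup F_t+2\psi_t .
\]
Hence $\E\,\ell(\hat y_t,y_t)+R_t-R_{t-1}\le\phi_t-2\psi_t$. Sum over $t$. The epoch regret equals $\sum_t\E\,\ell(\hat y_t,y_t)+R_{N+M}$, and $R_N\le2L\,\Rad_M(\cH)$.
\end{proof}

\begin{remark}
Only \eqref{eq:step} is used about the prediction. So all our upper bounds also hold for the linearized prediction $\bar y_t$, in the style of \citet{rss12}. It costs two calls per round to the mixed ERM oracle of \citet{bdgr22} and \citet{wss24}, which minimizes a sum of losses and signed linear terms over $\cH$.
\end{remark}

\begin{lemma}\label{lem:transfer}
Let $J\subset[N]$ be a fixed set of rounds whose features have the same law $\mu$ as $\x_t$, with $|J|\ge2M$. Then
\[
\phi_t\le\frac{4N}{|J|}\,\psi_t+\frac{3LM\ln(eN)}{|J|}.
\]
If $J=[N]$, the factor $4N/|J|$ can be replaced by $2$.
\end{lemma}
\begin{proof}
Let $I$ be the set of the $m$ positions drawn in \eqref{eq:emp}, and let $J'=J\setminus I$, so that $|J'|\ge|J|/2$. Condition on the positions, the signs, and the features $\x_s$ with $s<t$ and $s\notin J'$. The score is then a fixed function $F^{\mathbf y}$ of the label vector $\mathbf y=(y_{N+1},\dots,y_{t-1})$, while the features $(\x_s)_{s\in J'}$ remain i.i.d.\ from $\mu$. Let $\mu'$ be their empirical distribution, and let $u^{\mathbf y}=u_L(\cdot\,;F^{\mathbf y})$. We bound the conditional expectation of $\sup_{\mathbf y}\{\mu(u^{\mathbf y})-2\mu'(u^{\mathbf y})\}$, where $\mu(g)$ denotes the mean of $g$ under $\mu$.

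Round each label to the nearest of the $N$ points $\frac{2i-1}{2N}$. This moves $F^{\mathbf y}$ by at most $LM/(2N)$. By \eqref{eq:u}, it moves the expression in braces by at most $3LM/N$. There are at most $N^M$ rounded vectors. For each of them, $g=2u^{\mathbf y}/L$ takes values in $[0,1]$, so $\mu(e^{-g})\le1-(1-e^{-1})\mu(g)\le e^{-\mu(g)/2}$. Therefore
\[
\E\exp\Big(\frac{|J'|}{L}\big(\mu(u^{\mathbf y})-2\mu'(u^{\mathbf y})\big)\Big)=\Big(e^{\mu(g)/2}\mu(e^{-g})\Big)^{|J'|}\le1 .
\]
By Jensen's inequality, the expected maximum over the rounded vectors is at most $LM\ln N/|J'|$. Since $\x_t$ is independent of $F_t$, removing the conditioning gives
\[
\phi_t\le2\,\E\Big[\frac1{|J'|}\sum_{s\in J'}u_L(\x_s;F_t)\Big]+\frac{LM(2\ln N+3)}{|J|}.
\]
Finally, $\psi_t=\E\big[\frac1{N-m}\sum_{s\in[N]\setminus I}u_L(\x_s;F_t)\big]$. So the expectation in the last display equals $\psi_t$ if $J=[N]$. In general it is at most $2N\psi_t/|J|$, because $u_L\ge0$.
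\end{proof}

Lemmas~\ref{lem:decomp} and~\ref{lem:transfer} together give the following bound.

\begin{theorem}\label{thm:side}
For i.i.d.\ features and $M\le N/2$, the epoch regret of $\Psi$ is at most
\[
2L\,\Rad_M(\cH)+\frac{3LM^2\ln(eN)}{N}.
\]
\end{theorem}

\begin{remark}
The corresponding error term of \citet{wss24} is $\tilde O(L\sqrt{M^3/N})$, which needs about $M^2$ side samples to fall to $O(L\sqrt M)$. Theorem~\ref{thm:side} needs only about $M^{3/2}$. Lemma~\ref{lem:weighted} below, with $T=N+M$, shows that this number is necessary up to logarithmic factors.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:upper}: Longer Epochs}

For $N\ge1$, let $M^*(N)=(AN/\ln(eN))^\beta\ge1$. Since $\beta(1-q)=1-\beta$, we have
\[
\gamma(N):=A^\beta\Big(\frac{\ln(eN)}N\Big)^{1-\beta}=A\,M^*(N)^{q-1}=\frac{M^*(N)\ln(eN)}N .
\]
The first epoch has length $1$. The epoch that follows round $N\ge1$ has length $\lfloor M^*(N)\rfloor$ if $M^*(N)\le N/2$, and length $1$ otherwise.

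In the first case $M\ge M^*(N)/2$, and Theorem~\ref{thm:side} bounds the epoch regret by $(2\sqrt2+3)LM\gamma(N)$. In the second case $\gamma(N)>\frac12$, and the epoch regret is at most $L\le2L\gamma(N)$. In both cases every round $t$ of the epoch has $t\le2N$, so $\gamma(N)\le A^\beta(2\ln(eT)/t)^{1-\beta}$.

The total regret is at most the sum of the epoch regrets. The first round and a truncated last epoch together cost at most $L+L(AT)^\beta$. Hence
\[
\tilde r_T(\cH,\Psi)\le2L(AT)^\beta+6LA^\beta\sum_{t=1}^T\Big(\frac{2\ln(eT)}t\Big)^{1-\beta}\le CL(AT)^\beta\ln^{1-\beta}(eT).
\]
The special cases follow from two standard bounds, also used by \citet[Section 3.2]{wss24}. VC dimension $d$ gives $\Rad_m=O(\sqrt{dm})$. Fat-shattering dimension $O(\alpha^{-p})$ gives $\Rad_m=\tilde O(m^{\max\{\frac12,1-\frac1p\}})$, and we absorb the logarithms into $A$. \qed

\subsection{Lower Bounds for Classes of Dimension One}\label{sec:tree}

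For $p<2$, the exponent in Theorem~\ref{thm:lower} is below $\frac23$. We now show that $\Psi$ itself gains nothing from such small fat-shattering dimension.

For each rational $r\in(0,1]$ and each integer $i\ge0$, take a \emph{root} $o_{r,i}$ together with its own copy of $[0,1]$, whose points are its \emph{leaves}. Add one more point $\bot$. The class $\cT$ consists of
\[
0,\qquad r\one_{o_{r,i}},\qquad r\one_{o_{r,i}}+\one_z\quad(z\text{ a leaf of }o_{r,i}).
\]
Let $\cT_1$ be the binary subclass consisting of $0$ and the hypotheses with $r=1$. At each point, only one nonzero value is possible. Two points can be nonzero together only if they are a root and one of its leaves, and then the leaf is never nonzero alone. So $\cT$ has pseudo-dimension one, and hence fat-shattering dimension at most one at every scale. Likewise $\cT_1$ has VC dimension one.

Call an epoch \emph{complete} if it ends by round $T$.

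\begin{theorem}\label{thm:tree}
Under absolute loss, for all sufficiently large $T$ and every feasible schedule,
\[
\tilde r_T(\cT,\Psi)\ge c\,\frac{T^{2/3}}{\ln^{1/3}T}\qquad\text{and}\qquad\tilde r_T(\cT_1,\Psi)\ge c\,T^{11/21}.
\]
Moreover, let $\delta,\varepsilon>0$ and $T\ge T_0(\delta,\varepsilon)$. If some complete epoch has length at least $\delta T$, as is the case for geometric schedules, then $\tilde r_T(\cT_1,\Psi)\ge T^{1-\varepsilon}$.
\end{theorem}

We compare with the zero hypothesis throughout. For $y_t\in\{0,1\}$, the excess loss in round $t$ is $(1-2y_t)\hat y_t$. In particular, rounds labeled $0$ never help the predictor. We subtract $F_t(0)$ from all scores, which does not affect \eqref{eq:rule}. The score of $h$ then becomes $\sum_\x w_t(\x)h(\x)$, where
\begin{equation}\label{eq:weight}
w_t(\x)=2\sum_{i\le m:\ \tilde\x_i=\x}\epsilon_i+\sum_{N<s<t:\ \x_s=\x}(2y_s-1)
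\end{equation}
is the \emph{weight} of $\x$. The first lemma charges the predictor for restarting.

\begin{lemma}\label{lem:short}
On both $\cT$ and $\cT_1$, the regret of $\Psi$ is at least $\frac1{50}\sum\sqrt M$, where the sum is over the complete epochs.
\end{lemma}
\begin{proof}
Let $\mu$ be the point mass at $o_{1,0}$, and let all labels be $0$. In round $t=N+j$ we have $V_+-V_0=2\sum_{i\le m}\epsilon_i-(j-1)$, where $m=M-j$. If $j\le\sqrt M$, then $j-1\le\sqrt m$. The Paley--Zygmund inequality and symmetry give $\Pr[\sum_{i\le m}\epsilon_i\ge\sqrt m/2]\ge\frac3{32}$. On this event $\hat y_t\ge\frac12$ by Fact~\ref{fact:rule}. Each complete epoch has at least $\sqrt M/2$ such rounds, and $\frac3{128}\ge\frac1{50}$.
\end{proof}

The next two lemmas charge the predictor for long epochs. In both, the adversary uses the labels to raise many roots whose leaves are absent from $\x^N$ to a common top score. The proofs are in Appendices~\ref{app:weighted} and~\ref{app:binary}.

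\begin{lemma}\label{lem:weighted}
There is an absolute constant $C_0$ with the following property. Let $T\ge8$, and let $M_1$ be an integer with $C_0\ln T\le M_1\le T$. There are a distribution and an adversary for $\cT$ under which every complete epoch of length in $[M_1,2M_1)$ has expected excess loss at least $cM_1^2/(T\ln T)-16$, and all other rounds are labeled $0$.
\end{lemma}

\begin{lemma}\label{lem:binary}
For each integer $k\ge1$ there is $c_k>0$ with the following property. For any set $\mathcal A$ of complete epochs, each of length $M\ge\max\{4k,2T^{\frac k{k+1}}\}$,
\[
\tilde r_T(\cT_1,\Psi)\ge\sum_{\mathcal A}\Big(c_k\,T^{\frac k{k+1}}(M/T)^{2k}-2k\Big)-1 .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
An incomplete epoch has $T<N+M\le2N+1$. So the complete epochs cover at least $T/2$ rounds. Fix a threshold $M_0$. If the complete epochs shorter than $M_0$ cover at least $T/4$ rounds, then Lemma~\ref{lem:short} gives regret at least $T/(200\sqrt{M_0})$. Otherwise the complete epochs of length at least $M_0$ cover at least $T/4$ rounds.

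For $\cT$, take $M_0=\lceil(T\ln T)^{2/3}\rceil$. The first case gives the claim. In the second case there is an integer $j\ge0$ such that, with $M_1=2^jM_0$, the complete epochs of length in $[M_1,2M_1)$ cover at least $2^{-j}T/8$ rounds. There are at least $2^{-j}T/(16M_1)$ such epochs. For large $T$, each contributes $\Omega(M_1^2/(T\ln T))$ by Lemma~\ref{lem:weighted}. The total is $\Omega(M_0/\ln T)$, as required.

For $\cT_1$, take $M_0=T^{20/21}$. The first case again gives the claim. In the second case, apply Lemma~\ref{lem:binary} with $k=2$ to the complete epochs of length at least $M_0$. Each has $T^{2/3}(M/T)^4\ge T^{10/21}$, so the subtracted constants are negligible for large $T$. The regret is at least a constant times
\[
\sum T^{2/3}(M/T)^4\ge T^{2/3}(M_0/T)^3\sum M/T\ge T^{11/21}/4 .
\]
For the last statement, apply Lemma~\ref{lem:binary} to the one long epoch, with $k>1/\varepsilon$.
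\end{proof}

\section{Shifting Distributions}\label{sec:shift}

Suppose now that, before the game, $[T]$ is cut into at most $K\le T$ segments and each segment is given its own feature distribution. The predictor knows $K$ and $T$, but not the segments. Let $\tilde r_{T,K}$ be the regret \eqref{eq:regret} with the supremum taken over all such sources.

\begin{theorem}\label{thm:shift}
Under the assumptions of Theorem~\ref{thm:upper}, there is a frozen playout $\Phi$ with budget $T$, obtained by running $\Psi$ on blocks of rounds, such that
\[
\tilde r_{T,K}(\cH,\Phi)\le CLA^\beta K^{1-\beta}T^\beta\ln^2(eT).
\]
Conversely, let $p\ge1$, $Q\ge1$ and $T/K\ge\ln(8TQ)$. Under absolute loss, every frozen playout $\Phi$ with budget $Q$ satisfies
\[
\tilde r_{T,K}(\cH_p,\Phi)\ge c\,K^{\frac1{p+1}}T^{\frac p{p+1}}\ln^{-\frac1{p+1}}(8TQ).
\]
\end{theorem}

\citet{wss24} charge the full length of every block that contains a change. To avoid this charge, we bound the hedging cost at an old point regardless of how the old points were generated.

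\begin{lemma}\label{lem:old}
In the notation of Section~\ref{sec:side}, $\psi_t\le L\,\Rad_{m+1}(\cH)/(m+1)$.
\end{lemma}
\begin{proof}
Let $G(h)=F_t(h)+2L\epsilon_{m+1}h(\tilde\x_{m+1})$, and let $G_i(h)=G(h)-2L\epsilon_ih(\tilde\x_i)$ for $i\le m+1$. Given the features and labels up to round $t-1$, the pairs $(\tilde\x_i,\epsilon_i)$ are exchangeable. Together with \eqref{eq:u}, this gives
\[
2\psi_t\le\E[\sup G-\sup G_{m+1}]=\frac1{m+1}\,\E\sum_{i=1}^{m+1}(\sup G-\sup G_i).
\]
For every $h$ we have $\sum_i(G(h)-\sup G_i)\le\sum_i(G(h)-G_i(h))=2L\sum_i\epsilon_ih(\tilde\x_i)$. Take the supremum over $h$, and then the expectation.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:shift}]
Let $B=\lceil T/K\rceil\le2T/K$.

\emph{Upper bound.} Cut $[T]$ into blocks of length $B$, and cut each block into epochs of length $M=\lceil(AB)^\beta\rceil$. Run $\Psi$ in each block on the features of that block only. In the first epoch of a block, take $Z_t=0$.

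A \emph{piece} is a nonempty intersection of a block with a segment. There are at most $2K$ pieces. Call an epoch \emph{regular} if it has $M$ rounds, lies in one piece, and is preceded by at least $2M$ rounds of that piece. At most four irregular epochs meet any one piece. So the irregular epochs cost at most $8KLM$ in total.

For the $i$-th regular epoch of a piece, apply Lemma~\ref{lem:transfer} with $J$ the earlier rounds of the piece. Then $|J|\ge(i+1)M$ and $N\le B$. By Lemma~\ref{lem:old}, the sum of $\psi_t$ over the epoch is at most $LA\sum_{j=1}^Mj^{q-1}\le2LAM^q$. By Lemma~\ref{lem:decomp} and $\psi_t\ge0$, the epoch regret is at most
\[
2LAM^q+\frac{8LABM^{q-1}+3LM\ln(eB)}{i+1}.
\]
A piece has at most $B/M$ regular epochs, and $ABM^{q-1}\le(AB)^\beta\le M$. So each piece costs $O(LM\ln^2(eB))$. Multiplying by $2K$ gives the bound.

\emph{Lower bound.} Use the construction of Section~\ref{sec:lower} with $\tau=B$. Put two epochs in the same segment if they have the same value of $\lfloor N/\tau\rfloor$. There are at most $K$ segments, and fewer than $\tau$ rounds of a segment precede any one of its epochs. Summing Lemma~\ref{lem:dichotomy} over $t$ gives $33\,\tilde r_{T,K}(\cH_p,\Phi)\ge aT$, and \eqref{eq:params} completes the proof.
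\end{proof}

\begin{thebibliography}{99}

\bibitem[Block et~al.(2022)]{bdgr22}
A.~Block, Y.~Dagan, N.~Golowich, and A.~Rakhlin.
Smoothed online learning is as easy as statistical learning. In \emph{COLT}, 2022.

\bibitem[Buzaglo and Hazan(2026)]{bh26}
G.~Buzaglo and E.~Hazan.
Oracle-efficient online classification with stochastic inputs and adversarial outputs. arXiv:2609.33760, 2026.

\bibitem[Cesa-Bianchi and Shamir(2011)]{cs11}
N.~Cesa-Bianchi and O.~Shamir.
Efficient online learning via randomized rounding. In \emph{NIPS}, 2011.

\bibitem[Feldman(2016)]{fel16}
V.~Feldman.
Generalization of ERM in stochastic convex optimization: The dimension strikes back. In \emph{NIPS}, 2016.

\bibitem[Haghtalab et~al.(2022)]{hhsy22}
N.~Haghtalab, Y.~Han, A.~Shetty, and K.~Yang.
Oracle-efficient online learning for beyond worst-case adversaries. arXiv:2202.08549, 2022.

\bibitem[Lazaric and Munos(2012)]{lm12}
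A.~Lazaric and R.~Munos.
Learning with stochastic inputs and adversarial outputs. \emph{Journal of Computer and System Sciences}, 78(5), 2012.

\bibitem[Liang et~al.(2015)]{lrs15}
T.~Liang, A.~Rakhlin, and K.~Sridharan.
Learning with square loss: Localization through offset Rademacher complexity. In \emph{COLT}, 2015.

\bibitem[Okoroafor et~al.(2026)]{okk26}
P.~Okoroafor, R.~Kleinberg, and M.~P. Kim.
Oracle-efficient hybrid learning with constrained adversaries. arXiv:2603.04546, 2026.

\bibitem[Rakhlin et~al.(2012)]{rss12}
A.~Rakhlin, O.~Shamir, and K.~Sridharan.
Relax and randomize: From value to algorithms. In \emph{NIPS}, 2012.

\bibitem[Voitovych et~al.(2026)]{vbrs26}
S.~Voitovych, A.~Block, A.~Rakhlin, and A.~Shetty.
Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.

\bibitem[Wu et~al.(2024)]{wss24}
C.~Wu, J.~Sima, and W.~Szpankowski.
Oracle-efficient hybrid online learning with unknown distribution. In \emph{COLT}, 2024. arXiv:2401.15520.

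\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:weighted}}\label{app:weighted}

Let $n=\lfloor M_1/(C_0\ln T)\rfloor\ge1$ and $r=60n/M_1\le60/(C_0\ln T)$. For large $C_0$ we have $r\le1$ and $M_1\ge20$. Write $o_i=o_{r,i}$. The distribution $\mu$ gives mass $\frac1{4n}$ to each of $o_0,\dots,o_n$. For each $i\in[n]$, it spreads mass $\frac1{2T}$ uniformly over the leaves of $o_i$. The remaining mass is placed on $\bot$.

\paragraph{The labels.} Consider a complete epoch with $M\in[M_1,2M_1)$. Divide its first $4P$ rounds into four \emph{phases} of length $P=\lfloor M/4\rfloor\in[M_1/5,M_1/2]$. For $i\in[n]$, call $o_i$ \emph{clean} if none of its leaves occurs in $\x^N$. This has probability at least $1-\frac N{2T}\ge\frac12$. The labels are as follows.
\begin{itemize}
\item The root $o_0$ is labeled $1$ in phases 1 and 2, and $0$ afterwards.
\item A clean root is labeled $1$ in phase 2, and by a fresh fair coin at all other times.
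\item Every other point is labeled $0$.
\end{itemize}
The role of $o_0$ is to hold the lead while the clean roots are raised, so that the predictor does not profit from their labels.

\paragraph{The scores concentrate.} Let $g_t(i)=r\,w_t(o_i)$ be the score of $r\one_{o_i}$, and let $\Lambda=\frac{rP}{4n}=\frac{15P}{M_1}\in[3,7.5]$. For a round $t$ in the four phases, let $\sigma=(t-N-1)/P\in[0,4)$. By \eqref{eq:weight}, $g_t(i)$ has a perturbation part and a label part. Given $\x^N$, the label part has mean
\[
\bar g_t(i)=\begin{cases}
\Lambda\min\{\sigma,4-\sigma\}&\text{if }i=0,\\
\Lambda\min\{1,\max\{0,\sigma-1\}\}&\text{if $o_i$ is clean},\\
-\Lambda\sigma&\text{otherwise.}
\end{cases}
\]
Given $\x^N$, the label part is a sum of independent terms. Unconditionally, the perturbation part is a sum of independent centered terms. Each sum has at most $2M_1$ terms, and each term is nonzero with probability $\frac1{4n}$. The terms are bounded by $2r$ in absolute value, both before and after centering. So each sum has variance at most $2M_1\cdot4r^2/(4n)=120r$.

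By Bernstein's inequality, each sum deviates from its mean by more than $\frac1{16}$ with probability at most $2e^{-c/r}$. This is at most $T^{-4}$ when $C_0$ is large. A union bound over the $2(n+1)\le4T$ sums shows that the event
\[
\mathcal E_t=\big\{|g_t(i)-\bar g_t(i)|\le\tfrac18\text{ for all }0\le i\le n\big\}
\]
has probability at least $1-T^{-2}$.

Almost surely, no leaf occurs twice among the features. Since the positions in \eqref{eq:emp} are distinct, every leaf has weight at most $2$. The leaves of $o_0$ and of the clean roots have weight at most $0$.

\paragraph{The predictor gains little.} Rounds labeled by a fair coin have expected excess loss $0$. At $o_0$ we have $\hat y_t\le r$. So the expected gain from the rounds in which $o_0$ is labeled $1$ is at most $r\cdot\frac{2P}{4n}=2\Lambda\le15$.

Now let $\x_t=o_i$ be a clean root in phase 2. Then $\bar g_t(0)-\bar g_t(i)=\Lambda$. On $\mathcal E_t$,
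\[
V_+=g_t(i)\le g_t(0)-\Lambda+\tfrac14\le V_0-r,
\]
so $\hat y_t=0$ by Fact~\ref{fact:rule}. The expected gain from all these rounds is therefore at most $P\,T^{-2}\le1$.

\paragraph{The predictor pays in phase 4.} Let $t$ be in phase 4, and assume $\mathcal E_t$. A hypothesis rooted at $o_0$ or at a clean root has score at most $\Lambda+\frac18$. A hypothesis rooted at any other $o_i$ with $i\in[n]$ has score at most $\frac18+2$. All remaining hypotheses have score $0$. Hence $V_0\le\Lambda+\frac18$.

If $\x_t$ is a leaf of a clean root $o_i$, then almost surely $w_t(\x_t)=0$, and so $V_+=g_t(i)\ge\Lambda-\frac18$. Fact~\ref{fact:rule} gives $\hat y_t\ge\frac38$, while $y_t=0$. The probability that $\mathcal E_t$ holds and $\x_t$ is such a leaf is at least $\frac n{4T}-T^{-2}\ge\frac n{8T}$. The expected excess loss of the epoch is therefore at least
\[
\frac38\cdot\frac n{8T}\cdot P-16\ge\frac{cM_1^2}{T\ln T}-16 .
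\]
\qed

\section{Proof of Lemma~\ref{lem:binary}}\label{app:binary}

Let \emph{cell} $i$ consist of the root $o_i=o_{1,i}$ and its leaves. The distribution $\mu$ picks a uniform cell $i\in[2T]$. It then outputs $o_i$ with probability $\frac12$, and a uniform leaf of $o_i$ otherwise. All rounds outside the epochs of $\mathcal A$ are labeled $0$.

In an epoch of $\mathcal A$, call a cell $i\in[2T]$ \emph{clean} if it contains none of $\x^N$. Clean cells exist because $N<2T$. They contain no hallucinated samples, so their weights \eqref{eq:weight} are known to the adversary. Set $y_t=1$ if $\x_t$ is the root of a clean cell and $w_t(\x_t)<2k$. Set $y_t=0$ otherwise. Then the roots of clean cells have weights in $\{0,\dots,2k\}$, and their leaves have weights at most $0$.

\paragraph{The predictor gains little.} Let $w_t^*$ be the largest weight of a root of a clean cell. Consider a round with $y_t=1$. If $w_t(\x_t)<w_t^*$, then $V_+=w_t(\x_t)\le V_0-1$, so $\hat y_t=0$ by Fact~\ref{fact:rule}. Otherwise the predictor gains at most $1$, and $w^*$ increases by one.

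In each epoch, $w^*$ starts at $0$, moves in steps of one, and never exceeds $2k$. So the number of its increases is at most $2k$ plus the number of its decreases. A decrease requires that exactly one clean cell has a root of weight $2k$ and that this root is drawn. This has conditional probability at most $\frac1{4T}$ in each round. The expected total gain over the game is thus at most $2k|\mathcal A|+\frac14$.

\paragraph{The predictor pays at the end of each epoch.} Let $t$ be one of the last $\lfloor T^{\frac k{k+1}}\rfloor$ rounds of an epoch of $\mathcal A$. Then $m\le T^{\frac k{k+1}}$, and $j=t-1-N\ge M/2\ge2k$ rounds of the epoch have been played.

Let $\mathcal E$ be the event that no cell contains more than $k$ of $\tilde\x_1,\dots,\tilde\x_m$. These points are i.i.d.\ from $\mu$, so $\mathcal E$ fails with probability at most $\binom m{k+1}(2T)^{-k}\le\frac14$. Cells that are not clean receive only the label $0$. Hence, on $\mathcal E$, every hypothesis has score at most $2k$.

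Fix a cell $i\in[2T]$. The following three events are independent.
\begin{enumerate}
\item Cell $i$ is clean and $\mathcal E$ holds. This has probability at least $\frac12-\frac14=\frac14$.
\item The root $o_i$ occurs exactly $2k$ times among $\x_{N+1},\dots,\x_{t-1}$. This has probability
\[
\binom j{2k}(4T)^{-2k}\Big(1-\frac1{4T}\Big)^{j-2k}\ge\frac34\Big(\frac M{16kT}\Big)^{2k}.
\]
\item The feature $\x_t$ is a leaf of $o_i$. This has probability $\frac1{4T}$.
\end{enumerate}
If all three hold, then $w_t(o_i)=2k$ and, almost surely, $w_t(\x_t)=0$. So $V_+=V_0=2k$, which gives $\hat y_t=\frac12$, while $y_t=0$.

The third events are disjoint for different cells. Summing over the $2T$ cells, the expected loss at leaves in round $t$ is at least $\frac3{64}(M/(16kT))^{2k}$. Each epoch of $\mathcal A$ has at least $\frac12T^{\frac k{k+1}}$ such rounds. Subtracting the gains proves the lemma with $c_k=\frac3{128}(16k)^{-2k}$. \qed

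\end{document}
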